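# SADDLE AVOIDANCE AND SUPERLINEAR CONVERGENCE OF A REDUCED BFGS PENALTY METHOD AT NONDEGENERATE STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Yuan proved that their quasi-Newton penalty method for equality constrained optimization converges to a stationary point, and that the rate is Q-superlinear if the reduced Hessian there is positive definite. Both results assume bounds on the BFGS matrices. For a variant of their method we prove the bounds and, for almost every start, the positive definiteness. Suppose that the data are $C^3$, the null space basis is piecewise smooth, and the iterates stay in a compact set where the constraint gradients are independent and the stationary points are nondegenerate. Then the iterates converge Q-superlinearly. For almost all values of two perturbation parameters, and almost every initial point and matrix, the limit is a strict local minimizer. The method uses first derivatives and positive definite matrices only, with no negative curvature directions and no noise. For unconstrained analytic problems the parameters may be zero, which gives a saddle avoidance theorem for the ordinary BFGS update under a growth bound on the matrices.

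## 1. Introduction.

We study a reduced Hessian BFGS method for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $0\le m<n$. Our aim is to show that such a method finds minimizers, and not merely stationary points, although it never looks for negative curvature.

Coleman and Yuan [4] combine a vertical step toward feasibility with a BFGS step along a curve that follows a level set of $c$. Their Theorem 3.1 gives convergence to a stationary point if the stationary points are isolated and the matrices $B_k$ and $B_k^{-1}$ are bounded. Their Theorem 4.1 gives a Q-superlinear rate if $B_k$ is bounded and the iterates converge to a point where the reduced Hessian is positive definite. The first theorem does not supply the hypothesis of the second, since the limit might be a saddle point.

Other work removes the assumptions on the matrices but leaves this gap. Byrd and Nocedal [2] analyze reduced Hessian methods near a minimizer, or under a convexity condition on the search segments. Xie and Byrd [20] use update criteria to obtain global results. For unconstrained nonconvex problems BFGS can fail [5, 6]. The safeguarded methods of Li and Fukushima [13, 14] are globally convergent, but the superlinear analysis in [13] again assumes a positive definite Hessian at the limit. The recent explicit global rates of Jin and Yu [10] for linear constraints, and of Kumada, Marumo and Takeda [11], require strong convexity.

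Methods that combine second order guarantees with fast convergence typically compute the Hessian [7, 19] or difference it in full [15]. Avoidance of saddle points from almost every start is known for gradient descent and related methods [12], for the heavy ball method [18], and for gradient descent with a modified backtracking search [16]. To our knowledge it has not been proved for a BFGS method. The stable manifold theorem used in those papers does not apply, because the BFGS update has no continuous extension to a stationary point and the matrices are not known to be bounded.

We close the gap for Algorithm 2.1 below. Assume that the data are $C^3$ and that the null space basis is smooth in the sense of Assumption 2.1. Assume also that the iterates stay in a compact set on which the constraint gradients are independent, and that their stationary accumulation points have nonsingular reduced Hessians. We prove the following.

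1. The iterates converge Q-superlinearly, and $B_k$ and $B_k^{-1}$ are bounded. This holds whatever the inertia of the reduced Hessian at the limit.
2. For almost all values of two parameters, which may be arbitrarily small, and almost all $(x_0,B_0)$, the limit is a strict local minimizer.

The main tool is a monotonicity property of the BFGS formula, which we believe is new. On an indefinite quadratic, the negative curvature contained in the quasi-Newton direction never decreases, whatever step lengths are used (Lemma 4.1). It follows that a run can approach a saddle point only by behaving like a run on a convex problem, and hence superlinearly. Superlinear convergence then weakens the feedback through the matrices enough for such runs to be confined to a null set.

Section 2 states the algorithm. Sections 3 and 4 treat global and superlinear convergence. Section 5 proves the main result, Theorem 5.1. Section 6 concerns unconstrained problems, and section 7 discusses the scope of the results.

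## 2. Algorithm.

Let $A(x)=\nabla c(x)\in\Re^{n\times m}$, let $\mathcal O$ be the open set on which $A$ has full column rank, and let $r=n-m$. For $x\in\mathcal O$, let the columns of $Z(x)\in\Re^{n\times r}$ be an orthonormal basis of the null space of $A(x)^T$. Define

$$Y=A(A^TA)^{-1},\quad \lambda=-Y^T\nabla f,\quad g=Z^T\nabla f,\quad W=\nabla^2f+\sum_i\lambda_i\nabla^2c_i,\quad H=Z^TWZ .$$

Then $\nabla f+A\lambda=Zg$, so $\|g\|$ is locally Lipschitz on $\mathcal O$ for any choice of $Z$. Norms are Euclidean.

A point $x\in\mathcal O$ is *stationary* if $g(x)=0$ and $c(x)=0$. It is *nondegenerate* if, in addition, $H(x)$ is nonsingular. A nondegenerate point is a strict local minimizer if $H(x)$ is positive definite. Otherwise we call it a *saddle point*.

**Assumption 2.1.** *The functions $f$ and $c$ are $C^3$ on $\Re^n$. The basis $Z$ is $C^2$ on an open set $\mathcal O'\subset\mathcal O$ that contains every nondegenerate stationary point, and $\mathcal O\setminus\mathcal O'$ has measure zero.*

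This assumption holds throughout the paper. The exceptional set allows the basis to jump.

Fix parameters $\tau_1,\tau_2\ge0$. The vertical direction and the horizontal curve are

$$v(x)=-\theta(x)Y(x)c(x),\qquad \theta(x)=\frac1{1+\tau_1\|c(x)\|},$$

$$U(x,s)=x+Z(x)s+\frac{Y(x)\,[\,c(x)-c(x+Z(x)s)\,]}{1+\tau_1\|s\|}.$$

For $\tau_1=0$ these are the constructions of [4]; see also [3, 9]. Our merit function is the unsquared penalty function $\phi_\rho=f+\rho\|c\|$, whose parameter need not tend to infinity. We write

$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

> Choose $0<\sigma<\frac12$, $\rho_{-1}>0$, $x_0\in\mathcal O$, a positive definite $r\times r$ matrix $B_0$, and $\kappa_0\ge\operatorname{tr}B_0+\operatorname{tr}B_0^{-1}$. Put $\kappa_k=\kappa_0(k+1)^{1/4}$. For $k=0,1,\dots$ perform the following steps.
>
> 1. Let $\rho_k$ be the first of $\rho_{k-1},2\rho_{k-1},4\rho_{k-1},\dots$ that is at least $\|\lambda(x_k)\|+1$.
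> 2. Let $\beta_k$ be the first of $1,\frac12,\frac14,\dots$ for which $z_k=x_k+\beta_kv(x_k)$ lies in $\mathcal O$ and
> $$\phi_{\rho_k}(z_k)\le\phi_{\rho_k}(x_k)-\sigma\beta_k\theta(x_k)\|c(x_k)\|.$$
> 3. Put $g_k=g(z_k)$. If $\|c(z_k)\|\ge\|g_k\|^{3/2}$, set $x_{k+1}=z_k$ and $B_{k+1}=B_k$, and end the iteration.
> 4. Put $h_k=-B_k^{-1}g_k$. Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ for which, with $s_k=\alpha_kh_k$, the point $x_{k+1}=U(z_k,s_k)$ lies in $\mathcal O$ and
> $$\phi_{\rho_k}(x_{k+1})\le\phi_{\rho_k}(z_k)+\sigma g_k^Ts_k .$$
> 5. Put $y_k=g(x_{k+1})-g_k+\tau_2\|s_k\|s_k$. If $y_k^Ts_k>0$ and $\bar B=\mathrm{BFGS}(B_k,s_k,y_k)$ satisfies $\operatorname{tr}\bar B+\operatorname{tr}\bar B^{-1}\le\kappa_{k+1}$, set $B_{k+1}=\bar B$. Otherwise set $B_{k+1}=B_k$.

Figure 2.1: *Algorithm* 2.1

We call iteration $k$ *horizontal* if it reaches step 4, and *vertical* otherwise. If $x_k$ is stationary, the sequence remains there. The eigenvalues of $B_k$ always lie in $[\kappa_k^{-1},\kappa_k]$.

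The test in step 3 resembles the envelope of [4] and the update criterion of [17]. The shift in $y_k$ and the skipping rule are in the spirit of [13, 14]. The parameters $\tau_1,\tau_2$ are needed only in Lemma 5.2.

From now on $C$ and $\gamma$ denote positive constants whose values may change from line to line.

**Lemma 2.1.** *Let $D\subset\mathcal O$ be compact and fix $\rho>0$. Uniformly for $x\in D$, $0<\beta\le1$ and $\|s\|\le1$, we have $\|c(x+v(x))\|\le C\|c(x)\|^2$ and*

$$c(U(x,s))=c(x)+O(\|s\|^3),\qquad \phi_\rho(U(x,s))\le\phi_\rho(x)+g(x)^Ts+\tfrac12s^TH(x)s+C\|s\|^3. \tag{2.1}$$

*If $\rho\ge\|\lambda(x)\|+1$, then also*

$$\phi_\rho(x+\beta v(x))\le\phi_\rho(x)-\beta\theta(x)\|c(x)\|+C\beta^2\|c(x)\|^2. \tag{2.2}$$

*Proof.* Since $A^TY=I$ and $\nabla f^Tv=\theta\lambda^Tc$, Taylor's theorem gives

$$c(x+\beta v)=(1-\beta\theta)c+O(\beta^2\|c\|^2),\qquad f(x+\beta v)=f+\beta\theta\lambda^Tc+O(\beta^2\|c\|^2).$$

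These prove (2.2) and, because $1-\theta=O(\|c\|)$, the first assertion.

Next, $q=c(x+Zs)-c(x)$ is $O(\|s\|^2)$. Hence $c(U)=c(x)+q-q/(1+\tau_1\|s\|)+O(\|s\|^3)=c(x)+O(\|s\|^3)$. The function $f+\lambda(x)^Tc$, with the multiplier frozen, has gradient $Zg$ and Hessian $W$ at $x$. Since $Z^TY=0$, its change from $x$ to $U$ is $g^Ts+\frac12s^THs+O(\|s\|^3)$. This proves (2.1). ∎

In particular, both line searches terminate.

## 3. Global Convergence.

Lemma 3.1 bounds the decrease of the merit function, and Lemma 3.2 gives error bounds at a nondegenerate point. Theorem 3.1 combines them to prove convergence of the whole sequence, at a rate fast enough to absorb every power of $\kappa_k$.

**Assumption 3.1.** *The points $x_k$ and $z_k$ lie in a compact set $D\subset\mathcal O$.*

Under this assumption $\rho_k$ equals a constant $\rho$ for large $k$. We write $\phi=\phi_\rho$ and

$$E(x)=\|c(x)\|+\|g(x)\|^2 .$$

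**Lemma 3.1.** *Suppose Assumption 3.1 holds. For large $k$ we have $\phi(x_{k+1})\le\phi(z_k)\le\phi(x_k)$ and*

$$\phi(x_k)-\phi(x_{k+1})\ge\gamma\kappa_k^{-2}\,[E(x_k)+E(z_k)]. \tag{3.1}$$

*Moreover, $\beta_k=1$ whenever $\|c(x_k)\|$ is small enough.*

*Proof.* By (2.2), the $\beta_k$ are bounded away from zero, and $\beta_k=1$ when $\|c(x_k)\|$ is small. Thus step 2 decreases $\phi$ by at least $\gamma\|c(x_k)\|$. Since $\|z_k-x_k\|\le C\|c(x_k)\|$, we have $\|c(z_k)\|\le C\|c(x_k)\|$ and

$$E(x_k)+E(z_k)\le C\,[\,\|c(x_k)\|+\|g_k\|^2\,].$$

At a vertical iteration, $\|g_k\|^2\le\|c(z_k)\|^{4/3}\le C\|c(x_k)\|$, and (3.1) follows.

At a horizontal iteration, $\|h_k\|\le C\kappa_k$ and $-g_k^Th_k\ge\|h_k\|^2/\kappa_k$. By (2.1), every $\alpha\le\gamma/\kappa_k$ passes the test in step 4, so $\alpha_k\ge\gamma/\kappa_k$. As $-g_k^Th_k\ge\|g_k\|^2/\kappa_k$, step 4 decreases $\phi$ by at least $\gamma\kappa_k^{-2}\|g_k\|^2$. ∎

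**Lemma 3.2.** *Let $x_*$ be a nondegenerate stationary point. For $x$ near $x_*$,*

$$\gamma\|x-x_*\|\le\|g(x)\|+\|c(x)\|\le C\|x-x_*\|,\qquad \phi(x)-\phi(x_*)\le CE(x). \tag{3.2}$$

*Proof.* A star denotes evaluation at $x_*$. Differentiating $g=Z^T(\nabla f+A\lambda_*)$ gives $g'(x_*)=Z_*^TW_*$. If $A_*^Td=0$ and $Z_*^TW_*d=0$, then $d=Z_*\xi$ with $H(x_*)\xi=0$, so $d=0$. Hence $(g,c)$ has a nonsingular Jacobian at $x_*$, which proves the first two inequalities. The last follows because $f+\lambda_*^Tc$ has zero gradient at $x_*$, so that $\phi(x)-\phi(x_*)\le C(\|x-x_*\|^2+\|c(x)\|)$. ∎

In particular, nondegenerate stationary points are isolated, so there are at most countably many.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Then $\{x_k\}$ has a stationary accumulation point. If every stationary accumulation point is nondegenerate, then $x_k$ and $z_k$ converge to one such point $x_*$. In that case $\Delta_k=\phi(x_k)-\phi(x_*)$ satisfies, for large $k$,*

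$$0\le\Delta_k\le Ce^{-\gamma\sqrt k},\qquad E(x_k)+E(z_k)\le C\kappa_k^2\Delta_k. \tag{3.3}$$

*Proof.* The values $\phi(x_k)$ eventually decrease to a limit $\phi_*$. Since $\sum\kappa_k^{-2}=\infty$, (3.1) gives $\liminf E(x_k)=0$. This is the first assertion.

Put $\Delta_k=\phi(x_k)-\phi_*$. We claim that $\Delta_k\le CE(x_k)$ for large $k$. Otherwise $E(x_k)/\Delta_k\to0$ along a convergent subsequence. Its limit is stationary, hence nondegenerate, and has merit value $\phi_*$. This contradicts (3.2).

Now (3.1) yields $\Delta_{k+1}\le(1-\gamma\kappa_k^{-2})\Delta_k$, and both estimates in (3.3) follow. At horizontal iterations $\|s_k\|\le\kappa_k\|g_k\|\to0$. Thus $\|x_{k+1}-x_k\|\le C(\|c(x_k)\|+\kappa_k\|g_k\|)$ for large $k$, which is summable by (3.3). ∎

## 4. Local Superlinear Convergence.

In this section the reduced Hessian at the limit may be indefinite.

**Assumption 4.1.** *The sequence $\{x_k\}$ converges to a nondegenerate stationary point $x_*$.*

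This implies Assumption 3.1 and (3.3). We write $H$ for $H(x_*)$. Lemma 4.1 is the monotonicity property for quadratics. Lemma 4.2 deduces that the search directions contain almost no negative curvature. Lemma 4.3 then replaces $H$ by a positive definite matrix, so that the classical theory applies in Theorem 4.1.

For a symmetric matrix $S$, let $S=S_+-S_-$ be its spectral splitting into positive semidefinite parts. For positive definite $B$, let $\mathcal P(B)$ and $\mathcal N(B)$ be the spans of the eigenvectors of $B^{-1}H$ with positive and negative eigenvalues. These subspaces are complementary, and they are orthogonal with respect to both $B$ and $H$. With $\hat H=B^{-1/2}HB^{-1/2}$, define

$$\nu(B,g)=\|\hat H_-^{1/2}B^{-1/2}g\|,\qquad G(B)=B^{1/2}(\hat H_++\hat H_-)B^{1/2}.$$

If $d_-$ is the component of $B^{-1}g$ in $\mathcal N(B)$, then $\nu(B,g)^2=-d_-^THd_-$. Thus $\nu$ is invariant under linear changes of variables. The matrix $G(B)$ is positive definite. It acts as $H$ on $\mathcal P(B)$ and as $-H$ on $\mathcal N(B)$, and it satisfies

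$$G(B)H^{-1}G(B)=H. \tag{4.1}$$

**Lemma 4.1.** *Let $B$ be positive definite, $g\ne0$, $\alpha>0$ and $s=-\alpha B^{-1}g$. Then $\nu(B,g+Hs)\ge\nu(B,g)$. If $s^THs>0$ and $\bar B=\mathrm{BFGS}(B,s,Hs)$, then*

$$\nu(\bar B,g+Hs)\ge\nu(B,g), \tag{4.2}$$

*and the $i$th largest eigenvalue of $H^{-1}\bar B$ lies between $1$ and the $i$th largest eigenvalue of $H^{-1}B$.*

*Proof.* By invariance and scaling we may take $B=I$ and $g=e_1$. The first assertion follows from $H_-^{1/2}(I-\alpha H)=(I+\alpha H_-)H_-^{1/2}$.

For the others, write

$$H=\begin{bmatrix}\eta&b^T\\ b&H_{22}\end{bmatrix},\qquad S=H_{22}-\frac{bb^T}\eta,\qquad T=\begin{bmatrix}\eta^{-1/2}&-b^T/\eta\\0&I\end{bmatrix},$$

where $\eta>0$. Since $\bar B=I-e_1e_1^T+He_1e_1^TH/\eta$, direct multiplication gives

$$T^T\bar BT=I,\qquad T^THT=\begin{bmatrix}1&0\\0&S\end{bmatrix},\qquad T^T(g+Hs)=\begin{bmatrix}\eta^{-1/2}-\alpha\eta^{1/2}\\-b/\eta\end{bmatrix}.$$

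Thus $H^{-1}\bar B$ is similar to $\operatorname{diag}(1,S^{-1})$. As $S^{-1}$ is the trailing principal submatrix of $H^{-1}$, Cauchy's interlacing theorem proves the eigenvalue assertion. For positive definite $H$ this assertion goes back to Fletcher [8].

Let $l$ be the rank of $H_-$. If $l=0$, (4.2) is trivial. Otherwise $S$ has exactly $l$ negative eigenvalues $-t_1,\dots,-t_l$, with orthonormal eigenvectors $u_j$. Put $a_j=-b^Tu_j/\eta$ and $w_j=(a_j,u_j^T)^T$. Then

$$\nu(\bar B,g+Hs)^2=\sum_jt_ja_j^2,\qquad Hw_j=\begin{bmatrix}0\\-t_ju_j\end{bmatrix}.$$

The second identity has three consequences:

$$w_i^THw_j=-t_j\delta_{ij},\qquad e_1^TH_-w_j=e_1^TH_+w_j,\qquad (H+t_jI)w_j=t_ja_je_1 .$$

Multiplying the last by $H_+$ gives $H_+w_j=t_ja_j(H_++t_jI)^{-1}H_+e_1$. The matrix $(H_++t_jI)^{-1}H_+$ has norm less than one. Therefore

$$|e_1^TH_-w_j|\le t_j|a_j|. \tag{4.3}$$

Let $V$ have columns $w_j/\sqrt{t_j}$. Then $V^TH_-V=I+V^TH_+V\succeq I$. Hence $K=H_-^{1/2}V$ maps $\Re^l$ onto the $l$-dimensional range of $H_-$, and its singular values are at least one. So $\|K^Tu\|\ge\|u\|$ for every $u$ in that range. Taking $u=H_-^{1/2}e_1$ and using (4.3), we obtain

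$$\nu(B,g)^2=e_1^TH_-e_1\le\sum_j\frac{(e_1^TH_-w_j)^2}{t_j}\le\sum_jt_ja_j^2 .$$

This is (4.2). ∎

We need to perturb this lemma. If a scalar function $F$ has Lipschitz constant $\ell$ on a set containing the spectra of the symmetric matrices $S$ and $S'$, then

$$\|F(S)-F(S')\|_F\le\ell\,\|S-S'\|_F, \tag{4.4}$$

as one sees by expanding in the two eigenbases. If the eigenvalues of $B$ lie in $[1/(2\kappa),2\kappa]$, those of $\hat H$ have moduli in $[\gamma/\kappa,C\kappa]$. Hence, for two such matrices and an absolute constant $p$,

$$\begin{aligned}\|G(B)-G(B')\|&\le C\kappa^p\|B-B'\|,\\ |\nu(B,g)-\nu(B',g')|&\le C\kappa^p\,(\|g-g'\|+\|B-B'\|\,\|g\|).\end{aligned} \tag{4.5}$$

Below, $p$ may increase from line to line. We write $\epsilon_k$ for any nonnegative sequence that decays faster than every power of $1/k$. Such sequences keep this property when multiplied by $k^p$ or replaced by their tail sums. By (3.3), $\|g_k\|\le\epsilon_k$.

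**Lemma 4.2.** *Suppose Assumption 4.1 holds. At all sufficiently late horizontal iterations,*

$$\|y_k-Hs_k\|\le\epsilon_k\|s_k\|,\qquad \nu(B_k,g_k)\le\epsilon_k\|g_k\|. \tag{4.6}$$

*Proof.* At a horizontal iteration, step 3 and (3.2) give $\|z_k-x_*\|\le C\|g_k\|$, and $\|s_k\|\le C\kappa_k\|g_k\|$. Since $g'(x_*)Z_*=H$, Taylor's theorem shows that

$$g(x_{k+1})-g_k\ \text{ and }\ y_k\ \text{ both equal }\ Hs_k+O(\kappa_k\|g_k\|\,\|s_k\|). \tag{4.7}$$

This proves the first inequality.

Put $\nu_k=\nu(B_k,g_k)$. We claim that for all large $k$, horizontal or not,

$$\nu_{k+1}\ge\nu_k-Ck^p\,(\|g_k\|^2+\|c(x_{k+1})\|). \tag{4.8}$$

Note that $g_{k+1}=g(x_{k+1})+O(\|c(x_{k+1})\|)$. There are three cases.

- At a vertical iteration, $g(x_{k+1})=g_k$ and $B_{k+1}=B_k$, so (4.8) follows from (4.5).
- At a horizontal iteration without an update, it follows from (4.5), (4.7) and the first assertion of Lemma 4.1.
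- If the update is made, then $y_k^Ts_k=s_k^TB_{k+1}s_k\ge\|s_k\|^2/\kappa_{k+1}$. By (4.7), $s_k^THs_k\ge\|s_k\|^2/(2\kappa_{k+1})$ for large $k$, and
$$\|B_{k+1}-\mathrm{BFGS}(B_k,s_k,Hs_k)\|\le Ck^p\|g_k\|. \tag{4.9}$$
Now (4.8) follows from (4.2), (4.5) and (4.7).

Since $\nu_j\le Cj^p\|g_j\|\to0$, we may sum (4.8) from $k$ to infinity. With (3.3) this gives

$$\nu_k\le Ck^p\|g_k\|^2+C\sum_{j>k}j^p\Delta_j .$$

If $k$ is horizontal, then $\Delta_{k+1}\le\phi(z_k)-\phi(x_*)\le CE(z_k)\le C\|g_k\|^{3/2}$. Thus for $j>k$,

$$\Delta_j\le\Delta_j^{1/3}\Delta_{k+1}^{2/3}\le C\Delta_j^{1/3}\|g_k\| .$$

The second inequality in (4.6) now follows from (3.3). ∎

**Lemma 4.3.** *Suppose Assumption 4.1 holds. There is a positive definite matrix $G_*$ such that $\|y_k-G_*s_k\|\le\epsilon_k\|s_k\|$ at all sufficiently late horizontal iterations.*

*Proof.* Let $k$ be horizontal, and let $\bar s_k$ be the component of $s_k$ in $\mathcal P(B_k)$. The component $d_-$ of $B_k^{-1}g_k$ in $\mathcal N(B_k)$ has norm at most $C\kappa_k\nu_k$, while $\|B_k^{-1}g_k\|\ge\|g_k\|/\kappa_k$. By (4.6), $\|s_k-\bar s_k\|\le\epsilon_k\|s_k\|$. Since $G(B_k)\bar s_k=H\bar s_k$, we obtain

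$$\|y_k-G(B_k)s_k\|\le\epsilon_k\|s_k\|. \tag{4.10}$$

Suppose the update is made, and let $\tilde B=\mathrm{BFGS}(B_k,\bar s_k,H\bar s_k)$. As in (4.9), $\|B_{k+1}-\tilde B\|\le\epsilon_k$. Every $\xi\in\mathcal N(B_k)$ satisfies $\bar s_k^TB_k\xi=\bar s_k^TH\xi=0$, so $\tilde B\xi=B_k\xi$. Hence $\mathcal N(\tilde B)=\mathcal N(B_k)$. The $H$-orthogonal complements of these spaces also agree, and therefore $G(\tilde B)=G(B_k)$.

By (4.5), $\|G(B_{k+1})-G(B_k)\|\le\epsilon_k$. This is also true when no update is made. Thus $G(B_k)$ converges to a positive semidefinite matrix $G_*$, and $\|G(B_k)-G_*\|\le\epsilon_k$. Passing to the limit in (4.1) shows that $G_*$ is nonsingular. The lemma follows from (4.10). ∎

We use the following result of Byrd and Nocedal [1, Theorem 3.2]. Let $B_{j+1}=\mathrm{BFGS}(B_j,s_j,y_j)$, with a positive definite initial matrix and $y_j^Ts_j>0$. If $\sum_j\|y_j-Gs_j\|/\|s_j\|<\infty$ for some positive definite $G$, then $B_j$ and $B_j^{-1}$ are bounded and $\|(B_j-G)s_j\|/\|s_j\|\to0$.

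**Theorem 4.1.** *Suppose Assumption 4.1 holds. Then:*

(a) *$B_k$ and $B_k^{-1}$ are bounded, $B_{k+1}-B_k\to0$, and the ordered eigenvalues of $B_k^{-1}H$ converge.*

(b) *For large $k$, $\beta_k=1$, and at horizontal iterations $\alpha_k=1$ and the update is made.*

(c) *$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$. At horizontal iterations, moreover, $\|x_{k+1}-x_*\|=o(\|g_k\|)$.*

*Proof.* Apply the quoted result, with Lemma 4.3, to the iterations at which an update is made. It shows that $B_k$ and $B_k^{-1}$ are bounded. This is trivial if there are only finitely many updates.

By Lemma 4.3, at late horizontal iterations $y_k^Ts_k\ge\gamma\|s_k\|^2$, so the trial matrices $\bar B$ and their inverses are bounded as well. Since $\kappa_k\to\infty$, the update is eventually made at every horizontal iteration. The quoted result, Lemma 4.3 and (4.6) now give

$$(B_k-H)s_k=o(\|s_k\|),\qquad y_k-B_ks_k=o(\|s_k\|). \tag{4.11}$$

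The second relation implies $B_{k+1}-B_k\to0$.

Let $l_k$ be the $i$th largest eigenvalue of $H^{-1}B_k$. By Lemma 4.1 and (4.9), the positive and negative parts of $l_k-1$ each increase by at most $\epsilon_k$ per iteration. Hence $l_k$ converges. The limit is nonzero because $B_k^{-1}$ is bounded. This proves (a).

By (2.1) and (4.11),

$$\phi(U(z_k,h_k))-\phi(z_k)\le\tfrac12g_k^Th_k+o(\|h_k\|^2).$$

Since $\sigma<\frac12$, we have $\alpha_k=1$ for large $k$. Lemma 3.1 gives $\beta_k=1$, and (b) is proved.

At a horizontal iteration, (4.7) and (4.11) give $g(x_{k+1})=o(\|g_k\|)$, and (2.1) gives $c(x_{k+1})=O(\|g_k\|^{3/2})$. By (3.2), $\|x_{k+1}-x_*\|=o(\|g_k\|)$, and $\|g_k\|\le C\|x_k-x_*\|$. At a vertical iteration, $\|c(x_{k+1})\|\le C\|c(x_k)\|^2$ and $\|g(x_{k+1})\|\le\|c(x_{k+1})\|^{2/3}$. So $\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^{4/3}$. This proves (c). ∎

## 5. Avoidance of Saddle Points.

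We regard $(x_k,B_k)$ as the state of the algorithm, and we use Lebesgue measure on the product of $\Re^n$ and the symmetric $r\times r$ matrices. Lemma 5.1 shows that every run converging to a saddle point enters a fixed null set. Lemma 5.2 shows that the steps of the algorithm pull null sets back to null sets. This two-part plan is that of [12, 16]. The use of countably many step lengths and generic parameters follows [16]; see also [19].

**Lemma 5.1.** *Fix $\tau_1,\tau_2\ge0$ and a saddle point $x_*$. There is a null set $\mathcal S$ such that every run converging to $x_*$ has $(x_k,B_k)\in\mathcal S$ for some $k$.*

*Proof.* Put $L(B)=I-B^{-1}H$. This matrix is self-adjoint in the inner product defined by $B$. Fix an integer $M\ge1$ and rationals $1<R_1<R_2$. Let $\mathcal B$ be the compact set of symmetric $B$ such that

- the eigenvalues of $B$ lie in $[1/M,M]$;
- no eigenvalue of $L(B)$ has modulus in $(R_1,R_2)$;
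- at least one eigenvalue of $L(B)$ has modulus at least $R_2$.

In this proof, constants depend only on the problem, $\tau_1,\tau_2,x_*,M,R_1$ and $R_2$. The number $\varepsilon\in(0,\frac14)$ will be chosen small in terms of these.

By the *unit iteration* we mean Algorithm 2.1 with $\alpha_k=\beta_k=1$ and with an update at every horizontal iteration. Let $\mathcal S(M,R_1,R_2)$ be the Borel set of $(x_0,B_0)$ with $\|x_0-x_*\|\le\varepsilon$ for which the unit iteration is defined for all $k$ and satisfies

$$B_k\in\mathcal B,\qquad\|B_{k+1}-B_k\|\le\varepsilon,\qquad\|x_{k+1}-x_*\|\le\varepsilon\|x_k-x_*\|,$$

together with $\|x_{k+1}-x_*\|\le\varepsilon\|g_k\|$ at horizontal iterations.

Consider a run of Algorithm 2.1 converging to $x_*$. By Theorem 4.1(a), the eigenvalues of $L(B_k)$ converge. One limit exceeds $1$, because $H$ has a negative eigenvalue and $B_k$ is bounded. So for suitable $M,R_1,R_2$ we have $B_k\in\mathcal B$ for large $k$. By Theorem 4.1, the state eventually lies in $\mathcal S(M,R_1,R_2)$. There are countably many such sets, so it suffices to prove that each is null.

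*Step 1: differences of two runs.* Take two unit iterations $(x_k,B_k)$ and $(\tilde x_k,\tilde B_k)$ that start in $\mathcal S(M,R_1,R_2)$. Suppose that, for each $k<j$, iteration $k$ has the same type, horizontal or vertical, in both. Define

$$d_k=x_k-\tilde x_k,\qquad e_k=\max\{\|x_k-x_*\|,\|\tilde x_k-x_*\|\},\qquad \omega_k=e_k\|B_k-\tilde B_k\| .$$

Then $e_k\le\varepsilon^{k+1}$. The derivative of $x+v(x)$ is $Z_*Z_*^T+O(\|x-x_*\|)$, so

$$z_k-\tilde z_k=Z_*Z_*^Td_k+O(e_k\|d_k\|).$$

At a vertical iteration we therefore have

$$d_{k+1}=Z_*Z_*^Td_k+O(e_k\|d_k\|),\qquad\omega_{k+1}\le\varepsilon\omega_k. \tag{5.1}$$

At a horizontal iteration, put $\Gamma_k=\max\{\|g_k\|,\|\tilde g_k\|\}\le Ce_k$. Using $g'(x_*)Z_*=H$, we get

$$s_k-\tilde s_k=-B_k^{-1}HZ_*^Td_k+O(e_k\|d_k\|+\Gamma_k\|B_k-\tilde B_k\|).$$

The derivative of $U$ at $(z,s)$ is $[\,I\ \ Z_*]+O(\|z-x_*\|+\|s\|)$. Hence

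$$d_{k+1}=Z_*L(B_k)Z_*^Td_k+O(\varepsilon\|d_k\|+\omega_k). \tag{5.2}$$

The same estimates give

$$\|s_k-\tilde s_k\|+\|y_k-\tilde y_k\|\le C(\|d_k\|+\Gamma_k\|B_k-\tilde B_k\|).$$

Since $y_k=B_{k+1}s_k$, both runs satisfy $\|y\|\le M\|s\|$ and $y^Ts\ge\|s\|^2/M$. The BFGS formula is homogeneous of degree zero in $(s,y)$, and it is Lipschitz on the compact set of such data with $\|s\|=1$. Normalizing the two pairs changes their distance to at most $C(\|s_k-\tilde s_k\|+\|y_k-\tilde y_k\|)/\Gamma_k$. Thus

$$\|B_{k+1}-\tilde B_{k+1}\|\le C\,(\|B_k-\tilde B_k\|+\|d_k\|/\Gamma_k).$$

The singular factor $1/\Gamma_k$ is cancelled by the superlinear estimate $e_{k+1}\le\varepsilon\Gamma_k$, which yields

$$\omega_{k+1}\le C\varepsilon\,(\omega_k+\|d_k\|). \tag{5.3}$$

*Step 2: an invariant cone.* Split $Z_*^Td_k$ according to the eigenvalues of $L(B_k)$. Let $P_k$ be the $B_k$-norm of the part belonging to moduli at least $R_2$. Let $Q_k$ be the $B_k$-norm of the other part, plus $\|(I-Z_*Z_*^T)d_k\|$. Then $P_k+Q_k$ is uniformly equivalent to $\|d_k\|$. By (4.4), the splitting and the norms are Lipschitz functions of $B\in\mathcal B$.

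Suppose that $B_0=\tilde B_0$ and that $d_0$ is a multiple of $Z_*\xi$, where $\xi$ is an eigenvector of $L(B_0)$ whose eigenvalue has modulus at least $R_2$. Then $Q_0=\omega_0=0$. We prove by induction that, for $k\le j$,

$$Q_k\le a_kP_k,\qquad \omega_k\le\sqrt\varepsilon\,P_k,\qquad\text{where } a_k=1+C_1\sum_{i<k}e_i. \tag{5.4}$$

The constant $C_1$ is chosen below, and $\varepsilon$ is so small that $a_k\le2$. Under (5.4), $\|d_k\|\le CP_k$.

At a vertical iteration the matrix does not change, so (5.1) gives

$$P_{k+1}\ge(1-C_2e_k)P_k,\qquad Q_{k+1}\le(a_k+C_2e_k)P_k .$$

Here $C_2$ does not depend on $C_1$. With $C_1=6C_2$ and $\varepsilon$ small, (5.4) follows at $k+1$.

At a horizontal iteration, (5.2), (5.3) and $\|B_{k+1}-B_k\|\le\varepsilon$ give

$$P_{k+1}\ge(R_2-C\sqrt\varepsilon)P_k,\qquad Q_{k+1}\le(R_1a_k+C\sqrt\varepsilon)P_k,\qquad\omega_{k+1}\le C\varepsilon P_k .$$

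Since $R_2>R_1>1$ and $a_k\ge1$, for small $\varepsilon$ we obtain both (5.4) at $k+1$ and $P_{k+1}\ge P_k$.

Consequently $P_j\ge P_0\prod_k(1-C_2e_k)\ge P_0/2$. It follows that

$$\|d_0\|\le C\|d_j\|\le C\varepsilon^j. \tag{5.5}$$

*Step 3: covering.* Fix $B_0\in\mathcal B$ and a line in $\Re^n$ parallel to $Z_*\xi$. The points $x_0$ of this line with $(x_0,B_0)\in\mathcal S(M,R_1,R_2)$ fall into at most $2^j$ classes, according to the types of their first $j$ iterations. By (5.5), each class has diameter at most $C\varepsilon^j$. As $(2\varepsilon)^j\to0$, these points form a null subset of the line. Fubini's theorem, applied first in $x_0$ and then in $B_0$, completes the proof. ∎

Every run is obtained by composing maps from the following countable family, where $\alpha,\beta$ are admissible step lengths:

$$V_\beta(x,B)=(x+\beta v(x),B),\qquad T_\alpha(z,B)=(x',B),\qquad \bar T_\alpha(z,B)=(x',\bar B).$$

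Here $g(z)\ne0$, $s=-\alpha B^{-1}g(z)$, $x'=U(z,s)$, and $y$ and $\bar B$ are as in step 5. The map $\bar T_\alpha$ is defined where $x'\in\mathcal O$ and $y^Ts>0$.

**Lemma 5.2.** *For almost every $(\tau_1,\tau_2)\in(0,\infty)^2$, the preimage of every null set under each of these maps is null.*

*Proof.* By the inverse function theorem, it suffices that each map be $C^1$ with nonsingular derivative on an open set of full measure in its domain. By Fubini's theorem, we may verify this jointly in the state and the parameters.

If $m=0$, then $V_\beta$ is the identity. If $m>0$, the set $c(x)=0$ is null in $\mathcal O$. Off that set, the Jacobian determinant of $V_\beta$ is a rational function of $\tau_1$ that tends to $1$ as $\tau_1\to\infty$. It therefore has finitely many zeros.

For $z\in\mathcal O'$, the Jacobian determinant of $T_\alpha$ is also rational in $\tau_1$. Its limit as $\tau_1\to\infty$ is the Jacobian determinant of $z\mapsto z-\alpha Z(z)B^{-1}g(z)$. This is a polynomial in $B^{-1}$ with constant term $1$, so it is nonzero for almost every $B$. This settles $T_\alpha$.

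The same argument shows that the partial derivative $U_z(z,s)$ is nonsingular almost everywhere. The result for $T_\alpha$ shows that $x'\in\mathcal O'$ at almost every point of the domain of $\bar T_\alpha$.

At a point with both properties, let $(\dot z,\dot B)$ be in the kernel of the derivative of $\bar T_\alpha$, and let dots denote the induced variations. From $\dot x'=0$ we get $\dot z=-U_z^{-1}U_s\dot s$. Therefore $\dot y=J\dot s$, where

$$J=g'(z)U_z^{-1}U_s+\tau_2\left(\|s\|I+\frac{ss^T}{\|s\|}\right).$$

The variation of $\bar B$ is zero, so differentiating $\bar Bs=y$ gives $(\bar B-J)\dot s=0$. Suppose that

$$\det(\bar B-J)\ne0. \tag{5.6}$$

Then $\dot s$, $\dot z$ and $\dot y$ vanish. Since

$$\bar B=B+\alpha\frac{g(z)g(z)^T}{g(z)^Ts}+\frac{yy^T}{y^Ts},$$

we also get $\dot B=0$. So the derivative is nonsingular.

Finally, for fixed $z,B,\tau_1$, the determinant in (5.6) is a rational function of $\tau_2$. It is not identically zero, because $(\bar B-J)/\tau_2\to-\|s\|I$ as $\tau_2\to\infty$. Hence (5.6) holds almost everywhere. ∎

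We can now prove the main result.

**Theorem 5.1.** *Suppose Assumption 2.1 holds. For almost every $(\tau_1,\tau_2)\in(0,\infty)^2$ there is a null set of initial pairs $(x_0,B_0)$ outside which Algorithm 2.1 has the following properties.*

(a) *The iterates do not converge to a nondegenerate stationary point that is not a local minimizer.*

(b) *If Assumption 3.1 holds and every stationary accumulation point is nondegenerate, then $x_k$ converges Q-superlinearly to a strict local minimizer of (1.1), at which the reduced Hessian is positive definite. The matrices $B_k$ and $B_k^{-1}$ are bounded. Eventually all step lengths equal one and step 5 never rejects an update.*

*Proof.* Choose the parameters as in Lemma 5.2. There are countably many saddle points, so the union of the sets in Lemma 5.1 is null. If a run converges to a saddle point, then $(x_0,B_0)$ lies in the preimage of this union under a finite composition of the maps $V_\beta,T_\alpha,\bar T_\alpha$. There are countably many compositions, and each preimage is null. This proves (a). Part (b) follows from (a) and Theorems 3.1 and 4.1. ∎

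## 6. The Unconstrained Case.

Let $m=0$, $Z=I$ and $\tau_1=\tau_2=0$. Algorithm 2.1 is then the ordinary BFGS method, apart from the test in step 5.

In this section we also allow a *Wolfe search* in place of backtracking. By this we mean any rule with the following three properties, where $\sigma<\sigma'<1$:

- it chooses $\alpha_k>0$ from a fixed countable set;
- the chosen step satisfies the inequality in step 4 and $g(x_k+\alpha_kh_k)^Th_k\ge\sigma'g_k^Th_k$;
- it chooses $\alpha_k=1$ whenever that value satisfies both inequalities.

Doubling and bisection is an example.

**Theorem 6.1.** *Let $f$ be real analytic on $\Re^n$. Then the conclusions of Theorem 5.1 hold with $\tau_1=\tau_2=0$, for backtracking and for any Wolfe search.*

*Moreover, consider the BFGS method with a Wolfe search and no safeguard. The pairs $(x_0,B_0)$ from which it converges to a nondegenerate saddle point with $\|B_k\|+\|B_k^{-1}\|=O(k^{1/4})$ form a null set.*

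*Proof.* We first check that sections 3 and 4 remain valid for a Wolfe search. They use three properties of step 4.

The first is (3.1). We have $-g_k^Th_k\ge\|g_k\|\,\|h_k\|/\kappa_k$. The curvature condition and the Lipschitz continuity of $g$ give $\alpha_k\|h_k\|^2\ge-\gamma g_k^Th_k$. So the decrease is at least $\gamma\kappa_k^{-2}\|g_k\|^2$, as required.

The second is $\|s_k\|\le C\kappa_k\|g_k\|$, which is needed only after the bound $\Delta_k\le C\|g_k\|^2$ has been proved. It follows from that bound, since $\sigma\|g_k\|\,\|s_k\|/\kappa_k\le\Delta_k$.

The third is eventual acceptance of the unit step. It satisfies the curvature condition because $g(x_k+h_k)=o(\|g_k\|)$ by (4.11). Thus Theorems 3.1 and 4.1 and Lemma 5.1 all hold.

Suppose that $f$ is quadratic and has a saddle point. Then $y_k=Hs_k$, so $\nu(B_k,g_k)$ is nondecreasing by Lemma 4.1. Along a run converging to the saddle point it tends to zero. Hence $\nu(B_0,g_0)=0$, which confines $x_0$ to a proper affine subspace for each $B_0$.

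Now suppose that $f$ is not a polynomial of degree at most two. We verify the conclusion of Lemma 5.2. The determinant $\det(I-\alpha B^{-1}\nabla^2f(z))$ for $T_\alpha$ is nonzero for almost every $B$. Since $U_z=U_s=I$, it remains to prove (5.6) almost everywhere with $J=\nabla^2f(z)$. After multiplication by $(g^TB^{-1}g\cdot y^Ts)^n$, that determinant is an analytic function of $(z,B)$ on a connected open set. So one point where it is nonzero suffices.

With $y=\nabla f(z+s)-\nabla f(z)$, the analytic functions $y^Ts$ and

$$\pi(z,s)=s^T(y-\nabla^2f(z)s)=\tfrac12\nabla^3f(z)[s,s,s]+O(\|s\|^4)$$

are not identically zero. Choose $(z,s)$ where both are nonzero and $g(z)^Ts<0$. There is a positive definite $B'$ with $B's=-\alpha g(z)$. All the matrices $B=B'+t(I-ss^T/\|s\|^2)$, $t>0$, produce this same step $s$. Since $\bar Bs=y$,

$$\det(\bar B-\nabla^2f(z))=t^{n-1}\left[\frac{\pi(z,s)}{\|s\|^2}+O(1/t)\right],$$

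which is nonzero for large $t$. The proof of Theorem 5.1 now applies.

For the last assertion, a run with the stated growth bound is also a run of the safeguarded method for some integer $\kappa_0$. We take the union of the corresponding null sets. ∎

The next example shows that analyticity cannot be replaced by infinite differentiability in Theorem 6.1. It also shows that Theorem 5.1 fails for $\tau_1=\tau_2=0$.

*Example 6.1.* Let $n=1$ and $f(x)=\frac12x^2+\chi(x)$, where $\chi$ is smooth, even, supported in $[-1,1]$, and $\chi''(0)<-1$. Then $0$ is a nondegenerate local maximizer. Use backtracking with $\kappa_0\ge3$, $B_0\in(\frac32,2)$ and $x_0$ large. The first unit step is accepted and gives $x_1=(1-1/B_0)x_0>1$ and $B_1=1$. The next trial point is $0$, and it is accepted because $f(0)\le(\frac12-\sigma)x_1^2$. So an open set of initial pairs leads to the maximizer.

## 7. Discussion and Concluding Remarks.

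Theorem 5.1 joins the global and local results of [4] into one statement. Convergence of the iterates, boundedness of the matrices and positive definiteness at the limit are hypotheses of the superlinear theorem there, and they are conclusions here. The remaining second order hypothesis is nonsingularity, which is generic. By Sard's theorem, for almost every $a\in\Re^n$, all stationary points in $\mathcal O$ become nondegenerate when $f$ is replaced by $f+a^Tx$. Eventually each iteration needs at most two evaluations of first derivatives.

The results concern Algorithm 2.1, which differs from the algorithm of [4] in its merit function, line search and safeguards. We do not claim saddle avoidance for the original algorithm. The exceptional set is null in $(x_0,B_0)$ jointly, so the theorems say nothing about one prescribed matrix such as $B_0=I$, although they cover a random matrix arbitrarily close to it. They give no bound on the time needed to leave a saddle point, and we report no numerical experiments.

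Three questions remain open here. One is whether the parameters can be zero for analytic problems with nonlinear constraints. Another is whether the growth bound in Theorem 6.1 can be dropped. The third concerns stationary points whose reduced Hessian is both singular and indefinite, where the superlinear convergence behind Lemma 5.1 is not available.
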